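# Universal Distributed Features with Side Information at Every Block Length: The MSE Gap and Its Sharp Remainder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge nodes send block averages of local features to a center node, which holds side information and estimates a function of a latent parameter. Yuan, Tang and Huang computed the mean-squared error (MSE) gap between their task-independent modal features and the best task-specific features. They postulate a Gaussian law for the averages and expand to leading order in the dependence strength $\epsilon$ at a fixed block length $N$. We determine the gap under the actual sampling law, for every $N$ and every prior, on finite alphabets and on general alphabets with a bounded density ratio. With an explicit nonlinear estimator, the gap equals a difference of two Gaussian-channel estimation errors. For bounded tasks and bounded rank the remainder is $O(\epsilon^2+\epsilon\min\{1,N\epsilon^2\})$, and with all modes retained the whole gap is $O(\epsilon^2)$ uniformly in $N$. Both bounds are attained at every $N$. The earlier formula is recovered, for every square-integrable task, in the range $1\ll N\ll\epsilon^{-2}$.

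## I. Introduction

In many sensing networks a single observation says little about the parameter of interest. Each edge node therefore averages a few features over a long block, and a center node combines the averages with its own side information. Since the task may change after deployment, the features should not depend on it.

Yuan, Tang and Huang [1], building on [2], [3], proposed such features: the leading modes of the conditional-additive component of the canonical dependence kernel (CDK). Their main theorem expresses the MSE gap to the best task-specific features through the correlations of the task with the discarded modes. It has two restrictions. First, the averages are modeled as Gaussian with a covariance that does not depend on the parameter. Second, the posterior is linearized, which requires $N\epsilon^2\to0$. In that limit the messages remove only a vanishing fraction of the prior error.

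Related work covers other regimes. Large-sample analyses treat estimation from marginal types [4] and from averaged features [5], [6]. Local asymptotic normality [7] gives a Gaussian limit when $N\epsilon^2$ stays bounded. Channel universality theorems [8], [9] compare centralized inference with a Gaussian channel. The comparison in [8] accumulates a third-order error per observation, which is $N\epsilon^3$ in our notation and grows with $N$. Work on broken samples [10], [11] shows that two marginal empirical measures reveal little about their coupling, and [12] shows that the conditional expectation of an average given these measures is asymptotically additive.

In this paper we remove both restrictions. Theorem 1 gives the gap at every block length, and Proposition 3 shows that its remainder is sharp. Two estimates make the result uniform in $N$. The Gaussian comparison is localized, for an arbitrary prior, to the parameter values that the data cannot distinguish from the truth. The interaction component, although visible to the center node, is shown to be worth only a bounded number of samples. The proofs borrow Gaussian interpolation as in [13], the local prior masses of [14], the margin-preserving moves of [15], and Hoeffding's decomposition [7].

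## II. System Model and Preliminaries

### A. System Model

All alphabets are standard Borel. The parameter $Y$ and the side information $S$ have an arbitrary joint law. Given $(S,Y)=(s,y)$, the vectors $X_i=(X_i^{(1)},\dots,X_i^{(K)})$, $1\le i\le N$, are i.i.d. with law $P_{s,y}$. Node $k$ observes the $k$-th coordinates and sends $U^{(k)}=N^{-1}\sum_i f^{(k)}(X_i^{(k)})\in\mathbb R^d$. The center node knows $S$ and estimates $\psi(Y)$.

Let $T$ be the tuple of the $K$ local empirical measures. Every block average is a function of $T$, and countably many block averages determine $T$. By martingale convergence, the infimum of the MSE over all estimators and all task-specific features of any dimension is
$$\mathsf{MSE}^*_\psi=\mathbb E\operatorname{Var}(\psi(Y)\mid T,S).\tag{1}$$

Let $P$ be the law of $X_1$ and $\nu$ the product of its $K$ marginals. We assume one of the following conditions.

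- **(R1)** The observation alphabets are finite. The support of $P$ is arbitrary.
- **(R2)** $\kappa^{-1}\le dP/d\nu\le\kappa$ for some $\kappa<\infty$.

Unless stated otherwise, the positive constants $C,c,\epsilon_0$ depend only on $P$ under (R1), and only on $(K,\kappa)$ under (R2). They never depend on $N$ or on the prior.

### B. Dependence Kernels and Modal Decomposition

The CDK is $\mathfrak i(x,s,y)=\frac{dP_{s,y}}{dP}(x)-1$. Let $\mathcal A\subseteq L^2(P)$ be the closed span of the functions of a single coordinate, and let $a(\cdot,s,y)$ be the orthogonal projection of $\mathfrak i(\cdot,s,y)$ onto $\mathcal A$. The Markov-additive, conditional-additive and interaction components of [1] are
$$\pi_{\mathsf M}(x,s)=\mathbb E[a(x,s,Y)\mid S=s],\qquad \pi_{\mathsf C}=a-\pi_{\mathsf M},\qquad \pi_{\mathsf I}=\mathfrak i-a .$$
As in [1], $\pi_{\mathsf C}$ has finite rank $r$, and
$$\pi_{\mathsf C}=\sum_{i=1}^r\sigma_i\,f_i^*\otimes g_i^*,\qquad \sigma_1\ge\dots\ge\sigma_r>0,\tag{2}$$
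with orthonormal zero-mean $f_i^*\in\mathcal A$ and orthonormal $g_i^*\in L^2(P_{S,Y})$. Write $\zeta_{\le d}(\pi_{\mathsf C})$ for the sum of the first $d$ terms. The universal features for budget $d$ are $f_1^*,\dots,f_d^*$. We take $d\le r$, since a larger budget is not used.

Throughout, $\epsilon\le\epsilon_0$ is a number such that
$$\|\mathfrak i\|_\infty\le\epsilon,\qquad\text{and, if } d<r,\quad \|\zeta_{\le d}(\pi_{\mathsf C})\|_\infty\le\epsilon.\tag{3}$$
Under (R1) the second norm is at most $C\|\mathfrak i\|_\infty$. Under (R2) it is finite, because the modes of the bounded kernel $\pi_{\mathsf C}$ (Lemma 2) are bounded, and it scales linearly with $\mathfrak i$.

Put $\rho_{\psi,i}(s)=\mathbb E[g_i^*(s,Y)\psi(Y)\mid S=s]$. Theorem 1 of [1] states that, in the Gaussian model with $N$ fixed, the gap is
$$N\sum_{i>d}\sigma_i^2\,\mathbb E[\rho_{\psi,i}(S)^2]+o(\epsilon^2).\tag{4}$$

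### C. Hellinger Distance

Let $\mathsf h(Q,Q')^2=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. The metric $\mathsf h$ contracts under Markov kernels, and its square is convex and subadditive over products. The Cauchy–Schwarz inequality gives
$$(\mathbb E_Qg-\mathbb E_{Q'}g)^2\le2\,\mathsf h(Q,Q')^2\,(\mathbb E_Qg^2+\mathbb E_{Q'}g^2),\tag{5}$$
and, for a smooth path of positive densities $q_t$,
$$\mathsf h(q_0,q_1)^2\le\tfrac14\int_0^1\mathbb E_{q_t}\big[(\partial_t\log q_t)^2\big]\,dt.\tag{6}$$

## III. Additive Features and the Interaction Component

We first evaluate an explicit estimator for given features. We then bound what the local empirical measures reveal about $\pi_{\mathsf I}$.

### A. Estimation with Given Features

Let $f=\sum_kf^{(k)}$ have $d$ orthonormal zero-mean coordinates. The center node uses only the sum $V=\sum_kU^{(k)}$. Define
$$\mu(s)=\mathbb E[f\mid s],\qquad\beta(s,y)=\mathbb E[f\mid s,y]-\mu(s).$$
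Bessel's inequality gives $|\beta|\le2\epsilon$. We compare the system with the Gaussian channel
$$G=\sqrt N\,\beta(S,Y)+Z,\qquad Z\sim\mathcal N(0,I_d),\tag{7}$$
whose minimum MSE is $\mathsf m_\psi(f)=\mathbb E\operatorname{Var}(\psi(Y)\mid G,S)$. The center node applies the posterior of this channel to the actual data:
$$\hat p(dy\mid V,S)\propto\exp\Big\{N\beta(S,y)^{\mathsf T}(V-\mu(S))-\tfrac N2|\beta(S,y)|^2\Big\}P_{Y|S}(dy),\qquad\hat\psi=\int\psi\,d\hat p.\tag{8}$$
The kernel $\hat p$ does not depend on the task, and its linearization in $\epsilon$ is the posterior used in [1]. Let $\mathsf{MSE}_\psi(f)$ be the MSE of $\hat\psi$ under the sampling law. The next lemma is proved in Appendix A.

**Lemma 1.** *Suppose that $|f(x)^{\mathsf T}\beta(s,y)|\le c_1\epsilon$ and $|\psi|\le1$. Then for every $N$,*
$$|\mathsf{MSE}_\psi(f)-\mathsf m_\psi(f)|\le C\epsilon\min\{d,N\epsilon^2\},$$
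*where $C$ depends only on $c_1$.*

### B. Information in the Interaction Component

Deleting $\pi_{\mathsf I}$ gives the additive model $Q_{s,y}=(1+a(\cdot,s,y))P$. The full samples under $P_{s,y}$ and $Q_{s,y}$ can be at squared Hellinger distance of order $\min\{1,N\epsilon^2\}$. The local empirical measures stay much closer, as Appendix B shows.

**Lemma 2.** *(a) Every element of $\mathcal A$ is a sum of $K$ square-integrable local functions, and $\pi_{\mathsf M},\pi_{\mathsf C},\pi_{\mathsf I}$ are bounded by $C\|\mathfrak i\|_\infty$.*

*(b) For every $N$ and $(s,y)$, the laws of $T$ under $P_{s,y}^{\otimes N}$ and $Q_{s,y}^{\otimes N}$ are within Hellinger distance $C\epsilon$.*

## IV. The MSE Gap at Every Block Length

This section approximates the true posterior, derives the gap, and shows that the bounds are tight. Throughout,
$$D=\min\{r,\;N\epsilon^2\}.$$

### A. Estimation with the Modal Decomposition

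For $f=(f_1^*,\dots,f_d^*)$ we have $\beta_i=\sigma_ig_i^*$ and $f^{\mathsf T}\beta=\zeta_{\le d}(\pi_{\mathsf C})$. With all modes retained, (8) is close to the posterior given everything the nodes could send. The proof is in Appendix C.

**Proposition 1.** *If $\hat p$ is built from $f_1^*,\dots,f_r^*$, then for every $N$,*
$$\mathbb E\,\mathsf h\big(P_{Y|T,S},\,\hat p(\cdot\mid V,S)\big)^2\le C\epsilon^2(1+D)^2.$$

### B. Optimality and Universality

Let $\mathsf{MSE}^{\rm univ}_{\psi,d}=\mathsf{MSE}_\psi(f_1^*,\dots,f_d^*)$. With $G_i=\sqrt N\sigma_ig_i^*(S,Y)+Z_i$ as in (7), define
$$\Gamma_{\psi,d}=\mathbb E\operatorname{Var}(\psi(Y)\mid G_1,\dots,G_d,S)-\mathbb E\operatorname{Var}(\psi(Y)\mid G_1,\dots,G_r,S).\tag{9}$$

**Theorem 1.** *Assume (R1) or (R2), and (3) with $\epsilon\le\epsilon_0$. For every $N\ge1$, every prior and every task with $|\psi|\le1$,*
$$\big|\mathsf{MSE}^{\rm univ}_{\psi,d}-\mathsf{MSE}^*_\psi-\Gamma_{\psi,d}\big|\le C(\epsilon^2+\epsilon D).\tag{10}$$
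*With all modes retained,*
$$0\le\mathsf{MSE}^{\rm univ}_{\psi,r}-\mathsf{MSE}^*_\psi\le C\epsilon^2(1+D)^2\le C(1+r)^2\epsilon^2.\tag{11}$$

*Proof.* The estimator (8) is a function of $(T,S)$. By (1), its excess MSE is $\mathbb E(\hat\psi-\mathbb E[\psi(Y)\mid T,S])^2$. Hence (5) and Proposition 1 give (11). This excess is also at most $4$. Since $\min\{1,x^2\}\le x$ for $x\ge0$, it is at most $C(\epsilon^2+\epsilon D)$.

By (3) and Lemma 2(a), Lemma 1 applies both to the first $d$ modes and to all $r$ modes. Subtracting the two conclusions gives
$$\big|\mathsf{MSE}^{\rm univ}_{\psi,d}-\mathsf{MSE}^{\rm univ}_{\psi,r}-\Gamma_{\psi,d}\big|\le C\epsilon D,$$
and (10) follows. ∎

The next corollary, proved in Appendix D, treats unbounded tasks and connects (9) with (4). Let $\psi_M$ be $\psi$ clipped to $[-M,M]$, and let $\|\cdot\|$ be the $L^2$ norm.

**Corollary 1.** *Let $\psi\in L^2(P_Y)$.*

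*(a) The gap of the estimator $\int\psi_M\,d\hat p+\mathbb E[\psi-\psi_M\mid S]$ differs from $\Gamma_{\psi,d}$ by at most*
$$CM^2(\epsilon^2+\epsilon D)+C\min\{1,N\epsilon^2\}\,\|\psi\|\,\|\psi-\psi_M\|.$$

*(b) If $N\epsilon^2\le1$, then*
$$\Big|\Gamma_{\psi,d}-N\sum_{i>d}\sigma_i^2\,\mathbb E[\rho_{\psi,i}(S)^2]\Big|\le CN^2\epsilon^4\|\psi\|^2.$$

Fix $P$, $P_Y$, $\psi$ and $r$, and take $M=(\epsilon+1/N)^{-1/4}$. By (a), the gap is $\Gamma_{\psi,d}+o(\min\{1,N\epsilon^2\})$ as $\epsilon\to0$ and $N\to\infty$ at any relative speed. By (b), the leading term of (4) is therefore correct up to $o(N\epsilon^2)$ when $1\ll N\ll\epsilon^{-2}$. For $|\psi|\le1$ its error is $O(\epsilon^2+N^2\epsilon^4)$, whatever the rank.

For longer blocks, a task that is uncorrelated with the discarded modes can still need them. Let $Y_1,Y_2$ be independent uniform signs and let $S$ be constant. Suppose two nodes observe conditionally independent signs with means $\epsilon Y_1/3$ and $\epsilon Y_2/4$. For $\psi=Y_1Y_2$, both $\rho_{\psi,i}$ vanish. However,
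$$\Gamma_{\psi,1}=\varphi(N\epsilon^2/9)\,\varphi(N\epsilon^2/16),\qquad\varphi(t)=\mathbb E\tanh(t+\sqrt t\,Z_1),$$
which tends to $\operatorname{Var}\psi=1$ as $N\epsilon^2\to\infty$.

### C. Converse and Sharpness

When $d<r$, a converse for all estimators must limit the precision of $V$. Indeed, take one node with a finite alphabet and a scalar feature whose differences $f(x)-f(x_0)$, $x\ne x_0$, are linearly independent over $\mathbb Q$. The real number $V$ then determines $T$. A small amount of receiver noise rules this out.

**Proposition 2.** *Let $f=(f_1^*,\dots,f_d^*)$, $|\psi|\le1$ and $0<\tau\le1$, and let $Z'$ be an independent standard Gaussian vector. Every estimator based on $(V+\tau Z'/\sqrt N,\,S)$ has gap at least*
$$\Gamma_{\psi,d}-C\tau^{-3}\big(r\epsilon+N^{-1/2}\,\mathbb E_P|f|^3\big).$$

For fixed $\tau$, $r$ and $f$, and $N\epsilon^2\ge1$, this matches (10) up to $O(\epsilon)$. The proof is at the end of Appendix A. The next result is proved in Appendix E.

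**Proposition 3.** *There are absolute constants $c,\epsilon_0>0$ such that, for every $N\ge1$ and $\epsilon\le\epsilon_0$, each of the following holds in some model satisfying (3) with $K\le3$, $d=1$ and $|\psi|=1$.*

1. *$P$ is uniform on eight points, $r=1$, and every estimator based on $(V,S)$ has gap at least $c\epsilon^2$.*
2. *$P$ is uniform on eight points, $r=2$, and the left side of (10) is at least $c\epsilon\min\{1,N\epsilon^2\}$.*
3. *Both (R1) and (R2) fail, $r=1$, and every estimator based on $(V,S)$ has gap at least $c\min\{1,N\epsilon^2\}$.*

Thus (10) and (11) have the optimal order in $(N,\epsilon)$ at bounded rank. By item 1, the remainder $o(\epsilon^2)$ in (4) does not carry over from the Gaussian model to the sampled system at any $N$. By item 3, without some condition on $P$ even the leading term fails to carry over.

## V. Conclusion

Under the actual sampling law, the modal features of [1] with the estimator (8) are within $O(\epsilon^2)$ of the best task-specific design at every block length, once all modes are kept. Under a smaller budget, the gap is the Gaussian-channel quantity (9), with a remainder of optimal order in $(N,\epsilon)$. We do not claim that the dependence on $r$ is optimal. Conditions (R1) and (R2) also leave out some natural models, such as correlated Gaussian observations.

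## Appendix A: Proofs of Lemma 1 and Proposition 2

Assume $d\ge1$, since $d=0$ is trivial. Fix $s$ and drop it from the notation. Let $\varpi=P_{Y|S=s}$, and let $\mathbb E_y$ denote expectation given $Y=y$. For the true value $y$ and a candidate $y'$, put
$$w=w(y')=\sqrt N\,(\beta(y')-\beta(y)),\qquad\xi=\sqrt N\,(V-\mathbb E_yV).$$
Let $\langle\cdot\rangle_z$ denote the average under the probability measure proportional to $e^{w^{\mathsf T}z-|w|^2/2}\varpi(dy')$. Since $\mathbb E_yV=\mu+\beta(y)$, this measure is $\hat p$ at $z=\xi$. At $z=Z$ it is the posterior of the channel (7).

Let $\Sigma=\operatorname{Cov}_yf$. For a unit vector $v$ we have $|\mathbb E_y(v^{\mathsf T}f)^2-1|\le\epsilon$ and $|\mathbb E_yv^{\mathsf T}f|\le\epsilon$. Hence $\|\Sigma-I\|_{\rm op}\le2\epsilon$.

*Step 1: localization for an arbitrary prior.* Define
$$B_t(y)=\int e^{-t|w|^2}d\varpi,\qquad L(y)=\log\frac{B_{1/8}(y)}{B_1(y)}\ge0.$$
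Partition $\mathbb R^d$ into unit lattice cubes $I$, and let $p_I=\varpi(\sqrt N\beta\in I)$. If $\sqrt N\beta(y)\in I$, then
$$B_1(y)\ge e^{-d}p_I,\qquad B_{1/8}(y)\le\sum_{I'}p_{I'}\,e^{-\operatorname{dist}(I,I')^2/8}.$$
When we average the ratio over $y\sim\varpi$, the factors $p_I$ cancel:
$$\mathbb Ee^{L(Y)}\le e^d\sum_{I'}p_{I'}\sum_Ie^{-\operatorname{dist}(I,I')^2/8}=\Big(e\sum_{j\in\mathbb Z}e^{-(|j|-1)_+^2/8}\Big)^d.$$
Markov's inequality gives $\mathbb P(L(Y)>Cd+t)\le e^{-t}$, so
$$\mathbb EL(Y)\le Cd,\qquad\mathbb EL(Y)^2\le Cd^2.\tag{12}$$

Next,
$$-\tfrac12|z|^2-|w|^2\le w^{\mathsf T}z-\tfrac12|w|^2\le|z|^2-\tfrac14|w|^2,$$
so $\langle e^{|w|^2/8}\rangle_z\le e^{3|z|^2/2+L}$. By Jensen's inequality and $|\beta|\le2\epsilon$,
$$\langle|w|^2\rangle_z\le\min\{12|z|^2+8L(y),\;16N\epsilon^2\}.\tag{13}$$

*Step 2: derivatives of the loss.* Let $F(z)=(\langle\psi\rangle_z-\psi(y))^2$. Averaged over $(s,y)$, the quantities $\mathbb E_yF(\xi)$ and $\mathbb E_yF(Z)$ are $\mathsf{MSE}_\psi(f)$ and $\mathsf m_\psi(f)$.

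Take independent copies $y_1,\dots,y_4$ under $\langle\cdot\rangle_z$. Put $\Psi=(\psi(y_1)-\psi(y))(\psi(y_2)-\psi(y))$ and $\ell_j=w(y_j)^{\mathsf T}v$. Then $F(z)=\langle\Psi\rangle_z$, and its second derivative in direction $v$ is
$$\partial_v^2F(z)=\big\langle\Psi\,(\ell_1+\ell_2-2\ell_3)(\ell_1+\ell_2+\ell_3-3\ell_4)\big\rangle_z.$$
If $\sup_{y'}|w^{\mathsf T}u|\le4c_1\epsilon$, then replacing $z$ by $z+u$ multiplies the joint density of the four copies by $1+O(\epsilon)$. For such $u$,
$$|\partial_v^2F(z)|\le C\langle(w^{\mathsf T}v)^2\rangle_z,\qquad|\partial_v^2F(z+u)-\partial_v^2F(z)|\le C\epsilon\langle(w^{\mathsf T}v)^2\rangle_z.\tag{14}$$

*Step 3: interpolation.* The vector $\xi$ is a sum of $N$ independent copies of $W=N^{-1/2}(f(X_1)-\mathbb E_yf)$, and $|w^{\mathsf T}W|\le4c_1\epsilon$. Put $z_t=\sqrt t\,\xi+\sqrt{1-t}\,Z$ and $z_t'=z_t-\sqrt t\,W$. Then $W$ is centered and independent of $z_t'$. Taylor's formula in $W$ and Gaussian integration by parts in $Z$ give
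$$\frac d{dt}\mathbb E_yF(z_t)=\frac N2\int_0^1\mathbb E_y\,\partial_W^2F(z_t'+\alpha\sqrt t\,W)\,d\alpha-\frac12\mathbb E_y\operatorname{tr}\nabla^2F(z_t).\tag{15}$$

Move the argument of $F$ to $z_t'$ in both terms. By (14) and $N\mathbb E_y(w^{\mathsf T}W)^2\le2|w|^2$, the error is at most $C\epsilon\,\mathbb E_y\langle|w|^2\rangle_{z_t'}$. What remains is $\frac12\mathbb E_y\operatorname{tr}[(\Sigma-I)\nabla^2F(z_t')]$. It obeys the same bound, by (14) in an eigenbasis of $\Sigma$.

Finally, $\mathbb E_y|z_t'|^2\le2d$. Apply (13), integrate over $t$, and average over $(s,y)$ using (12). This proves Lemma 1. ∎

*Proof of Proposition 2.* We may clip the estimator $g$ to $[-1,1]$. Let
$$F(z)=\mathbb E_{Z'}\Big(g\big(\mathbb E_yV+(z+\tau Z')/\sqrt N,\,s\big)-\psi(y)\Big)^2.$$
This is a Gaussian smoothing of a function bounded by $4$, so its $j$-th derivative has operator norm at most $C\tau^{-j}$ for $j\le3$. Identity (15) applies to it.

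Moving the arguments to $z_t'$ now costs
$$C\tau^{-3}\big(N\mathbb E_y|W|^3+d\,\mathbb E_y|W|\big)\le C\tau^{-3}N^{-1/2}\,\mathbb E_P|f|^3,$$
where we used $d^{3/2}\le\mathbb E_P|f|^3$. The remaining trace is at most $C\tau^{-2}d\epsilon$ in absolute value.

The average of $\mathbb E_yF(Z)$ is the MSE of a randomized estimator in the channel (7), so it is at least $\mathsf m_\psi(f)$. By Lemma 1, $\mathsf{MSE}^*_\psi\le\mathsf m_\psi(f_1^*,\dots,f_r^*)+Cr\epsilon$. Subtracting proves the claim. ∎

## Appendix B: Proof of Lemma 2

*Part (a).* Under (R1) all spaces are finite-dimensional and the claim is immediate. Under (R2) the norms of $L^2(P)$ and $L^2(\nu)$ are equivalent. The zero-mean local spaces are orthogonal in $L^2(\nu)$, so their sum is closed.

Fix $(s,y)$ and write $a=\sum_ka_k$ with zero-mean local functions $a_k$. Then
$$\sum_k\|a_k\|^2=\|a\|^2_{L^2(\nu)}\le\kappa\|\mathfrak i\|_\infty^2.$$
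The normal equations of the projection read
$$a_k=\mathbb E_P[\mathfrak i\mid X^{(k)}]-\sum_{j\ne k}\mathbb E_P[a_j\mid X^{(k)}].$$
By (R2), $|\mathbb E_P[a_j\mid X^{(k)}]|\le\kappa\|a_j\|$. Hence $\|a\|_\infty\le C\|\mathfrak i\|_\infty$, and the bounds on the three components follow.

*Part (b).* Let $b=\pi_{\mathsf I}(\cdot,s,y)$, and assume $b\neq0$, so that $K\ge2$. Since $b\perp\mathcal A$, every node marginal of the signed measure $bP$ vanishes.

A *rearrangement* $\vartheta$ of $m$ samples permutes the $m$ observations of each node separately. It does not change the local empirical measures. A *switch* is a signed measure on $m$ samples of the form $\Lambda-\vartheta_\#\Lambda$, where $\vartheta_\#$ denotes the pushforward.

We claim that, for some $m\le C$, there is a finite sum of switches $\Delta$ such that
$$|\Delta|\le C\epsilon P^{\otimes m},\qquad\text{and the } m \text{ one-sample marginals of }\Delta\text{ sum to }bP.\tag{16}$$

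Under (R2), take $m=K$ and $\Lambda=(bP)\otimes\nu^{\otimes(K-1)}$. Let $\vartheta$ exchange the $k$-th coordinates of samples $1$ and $k$, for each $k\ge2$. The one-sample marginals of $\Lambda$ are $bP,0,\dots,0$. After the rearrangement, each sample contains exactly one coordinate from the factor $bP$, so all one-sample marginals of $\vartheta_\#\Lambda$ vanish. Since $\vartheta$ preserves $\nu^{\otimes K}$, the switch is bounded by $2\kappa^{K+1}\|b\|_\infty P^{\otimes K}$.

Under (R1), the signed measures on the support of $P$ with vanishing node marginals form the kernel of an integer matrix. Fix an integer basis $z_1,\dots,z_J$ of this kernel. List the positive and negative parts of $z_j$, with multiplicity, as two sequences $x_j^+,x_j^-$ of support points. They have equal length. Pad all sequences to a common length $m$ with copies of one support point. Then $x_j^+$ and $x_j^-$ have the same local empirical measures, so $\delta_{x_j^+}-\delta_{x_j^-}$ is a switch, and its one-sample marginals sum to $z_j$. Expanding $bP$ in this basis proves (16).

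Now let $q_t=1+a+tb$ and $Q_t=q_tP$ for $0\le t\le1$. By (a) we may assume $q_t\ge1/2$. The score of the law of $T$ along this path is
$$\mathbb E_{Q_t}\Big[\sum_{i=1}^N(b/q_t)(X_i)\,\Big|\,T\Big].$$
By (6), it suffices to bound its second moment by $C\epsilon^2$. This is immediate if $N<m$, so let $N\ge m$.

Put $\Phi=d\Delta/dQ_t^{\otimes m}$, so that $|\Phi|\le C\epsilon$. Let $\mathcal U$ be the average of $\Phi(X_{i_1},\dots,X_{i_m})$ over ordered tuples of distinct indices. Bounded functions of $T$ are invariant under rearrangements, so they integrate to zero against $\Delta\otimes Q_t^{\otimes(N-m)}$. Therefore $\mathbb E_{Q_t}[\mathcal U\mid T]=0$.

By (16), $\mathbb E_{Q_t}[\mathcal U\mid X_i]=N^{-1}(b/q_t)(X_i)$. In Hoeffding's orthogonal decomposition [7, Chs. 11–12], the variance of the order-$j$ part of $\mathcal U$ is $\binom mj/\binom Nj\le(m/N)^j$ times that of the order-$j$ part of the symmetrized kernel. Summing over $j\ge2$ gives
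$$\mathbb E_{Q_t}\Big(N\mathcal U-\sum_i(b/q_t)(X_i)\Big)^2\le m^2\,\mathbb E_{Q_t}\Phi^2\le C\epsilon^2.$$
Conditioning on $T$ removes $N\mathcal U$ and does not increase the second moment. This is the required bound. ∎

## Appendix C: Proof of Proposition 1

Fix $s$ and keep the notation of Appendix A, with $d=r$. For a family $\mathbf Q=(Q_y)$ of sampling laws, let $\mathbb Q$ be the resulting law of $(Y,T)$ when $Y\sim\varpi$. Define
$$\eta(\mathbf Q)^2=\mathsf h(\mathbb Q,\;\mathbb Q_T\,\hat p)^2=\mathbb E_{\mathbb Q}\,\mathsf h(\mathbb Q_{Y|T},\hat p)^2.$$
By convexity, replacing $\mathbb Q_{Y|T}$ by the posterior given the whole sample gives an upper bound on $\eta^2$. By contraction and the triangle inequality,
$$|\eta(\mathbf Q)-\eta(\mathbf Q')|\le2\,\mathsf h(\mathbb Q,\mathbb Q').\tag{17}$$

By Lemma 2(b) and (17), it suffices to prove $\eta\le C\epsilon(1+D)$ in the additive model. There $Q_y=q_yP$, with $q_y=1+a_y$ and $a_y=\pi_{\mathsf M}+f^{\mathsf T}\beta(y)$. From now on $\mathbb E_y$ refers to this model. We still have $\mathbb E_yV=\mu+\beta(y)$, since the coordinates of $f$ lie in $\mathcal A$. If $r=0$ then $\eta=0$, so let $r\ge1$.

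*Step 1: the bound $\eta\le C\epsilon(1+N\epsilon^2)$.* Let $\tilde q_y=e^{a_y}/\mathbb E_Pe^{a_y}$. Then $\tilde q_y-q_y=O(\epsilon^2)$, so the $N$-fold products are within Hellinger distance $C\sqrt N\epsilon^2$. Moreover,
$$\log\mathbb E_Pe^{a_y}=\tfrac12\|\pi_{\mathsf M}(\cdot,s)\|^2+\beta(y)^{\mathsf T}\mu+\tfrac12|\beta(y)|^2+O(\epsilon^3).$$
The posterior under $(\tilde q_y)$ is therefore $\hat p$ exponentially tilted by a function bounded by $CN\epsilon^3$. By (6), it is within distance $CN\epsilon^3$ of $\hat p$. Now (17) gives
$$\eta\le C(\sqrt N\epsilon^2+N\epsilon^3)\le C\epsilon(1+N\epsilon^2).$$

It remains to prove $\eta\le Cr\epsilon$.

*Step 2: the log-likelihood error.* Given $y$, define the following functions of $y'$:
$$H=w^{\mathsf T}\xi-\tfrac12|w|^2,\qquad R=\sum_i\log\frac{q_{y'}}{q_y}(X_i)-H.$$
Put $\delta=q_{y'}-q_y=w^{\mathsf T}f/\sqrt N$. Then $|\delta|\le C\epsilon$, $N\|\delta\|^2=|w|^2$, and $w^{\mathsf T}\xi=\sum_i(\delta(X_i)-\mathbb E_y\delta)$. Taylor expansion gives
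$$\mathbb E_y\log\frac{q_{y'}}{q_y}=-\tfrac12\|\delta\|^2(1+O(\epsilon)),\qquad\Big|\log\frac{q_{y'}}{q_y}-\delta\Big|\le C\epsilon|\delta|.$$
Thus $|\mathbb E_yR|\le C\epsilon|w|^2$. Also, $R-\mathbb E_yR$ is a sum of independent centered terms bounded by $C\epsilon^2$, with total variance at most $C\epsilon^2|w|^2$.

Take $\lambda=c/\epsilon$ with $c$ small, and then $\epsilon_0$ so small that $\lambda\ge2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields
$$\mathbb E_ye^{\lambda|R|}\le2e^{|w|^2/8}.\tag{18}$$

*Step 3: an envelope for $H$.* Let $\xi'$ be defined like $\xi$, with $f\,\mathbf 1\{|f|^2\le N\}$ in place of $f$. Let $n'$ be the number of samples with $|f(X_i)|^2>N$. Since $|\delta|\le1$, we have $w^{\mathsf T}\xi\le w^{\mathsf T}\xi'+n'+\mathbb E_yn'$. Hence, for all $y'$,
$$H\le\Xi-\tfrac14|w|^2,\qquad\Xi=|\xi'|^2+n'+\mathbb E_yn'.\tag{19}$$
Because $\mathbb E_y|f|^2\le2r$, the binomial variable $n'$ has mean at most $2r$. Expanding the fourth moment of a sum of independent centered vectors gives
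$$\mathbb E_y|\xi'|^4\le3(2r)^2+\frac{16}N\,\mathbb E_y\big[|f|^4\mathbf 1\{|f|^2\le N\}\big]\le12r^2+32r.$$
Therefore $\mathbb E_y\Xi^2\le Cr^2$.

*Step 4: interpolation between the posteriors.* For $0\le t\le1$, let $[\,\cdot\,]_t$ denote the average under the probability measure proportional to $e^{H+tR}\varpi$. This measure is $\hat p$ at $t=0$ and the full-sample posterior at $t=1$. By (6),
$$\eta^2\le\tfrac14\int_0^1\mathbb E\,[R^2]_t\,dt.\tag{20}$$

We bound the numerator and the denominator of $[e^{\lambda|R|/2}]_t$ separately. By (19) and $t\le\lambda/2$, the numerator is at most $e^\Xi B_{1/8}J$, where
$$J=B_{1/8}^{-1}\int e^{-|w|^2/4+\lambda|R|}d\varpi.$$
By (18), $\mathbb E_yJ\le2$.

For the denominator, let $\varpi_1=e^{-|w|^2}\varpi/B_1$. Since $\mathbb E_y(H+tR)\ge-|w|^2$, Jensen's inequality gives
$$\int e^{H+tR}d\varpi\ge B_1e^{\Theta},\qquad\Theta=\int\big(H+tR-\mathbb E_y(H+tR)\big)\,d\varpi_1.$$
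We have $\operatorname{Var}_y(H+tR)\le C|w|^2$ and $\int e^{7|w|^2/8}d\varpi_1=e^L$. Two more applications of Jensen's inequality give
$$\mathbb E_y\Theta^2\le C\int|w|^2d\varpi_1\le CL.$$

Combining the bounds,
$$[e^{\lambda|R|/2}]_t\le e^A,\qquad A=\Xi+L+\log_+J+|\Theta|\ge0.$$
For $x\ge0$ we have $x^2\le2A^2+4e^{x-A}$. Taking $x=\lambda|R|/2$ gives $[R^2]_t\le4\lambda^{-2}(2A^2+4)$. By (12), Step 3 and $(\log_+J)^2\le2J$, we have $\mathbb EA^2\le Cr^2$.

Substituting into (20) gives $\eta\le Cr\epsilon$. All bounds are uniform in $s$, so averaging over $S$ completes the proof. ∎

## Appendix D: Proof of Corollary 1

*Part (a).* Put $\omega=\min\{1,N\epsilon^2\}$, and let $O$ be either $T$ or $(G_1,\dots,G_r)$. We first show that, for every $\phi\in L^2(P_Y)$,
$$\big\|\mathbb E[\phi\mid O,S]-\mathbb E[\phi\mid S]\big\|\le C\sqrt\omega\,\|\phi\|.\tag{21}$$
Condition on $S$, let $g$ be the function inside the norm, and put $\bar g(y)=\mathbb E_yg$. The laws of $O$ under any two values of $y$ have squared Hellinger distance at most $C\omega$. With $Y'$ an independent copy of $Y$, (5) gives
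$$\|\bar g\|^2=\tfrac12\mathbb E(\bar g(Y)-\bar g(Y'))^2\le C\omega\|g\|^2.$$
Since $\|g\|^2=\mathbb E[\phi\bar g]\le\|\phi\|\|\bar g\|$, inequality (21) follows.

Let $x^2$ be the gap of the stated estimator, and let $x_M^2$ be the gap of (8) for the task $\psi_M$. The square root of each gap is the $L^2$ distance from the estimator to the corresponding conditional mean given $(T,S)$. Also, $\phi\mapsto\Gamma_{\phi,d}^{1/2}$ is a seminorm, bounded by the left side of (21) with $O=(G_1,\dots,G_r)$. Hence
$$|x-x_M|+\big|\Gamma_{\psi,d}^{1/2}-\Gamma_{\psi_M,d}^{1/2}\big|\le C\sqrt\omega\,\|\psi-\psi_M\|,\qquad\Gamma_{\psi_M,d}\le C\omega\|\psi\|^2.$$
Theorem 1 gives $|x_M^2-\Gamma_{\psi_M,d}|\le CM^2(\epsilon^2+\epsilon D)$. Expanding the squares, with $2uv\le u^2+v^2$ and $\|\psi-\psi_M\|\le\|\psi\|$, proves (a).

*Part (b).* Condition on $S=s$ and fix $j\le r$. Put $n=N\epsilon^2$, $u=\sqrt N(\sigma_ig_i^*(s,Y))_{i\le j}$ and $\psi_0=\psi-\mathbb E\psi$. Then $\mathbb Eu=0$ and $|u|^2\le4n$. The vector $v=\mathbb E[\psi_0u]$ satisfies
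$$|v|^2=N\sum_{i\le j}\sigma_i^2\rho_{\psi,i}(s)^2\le4n\|\psi_0\|^2.$$

Let $\mathcal V$ be the variance of $\mathbb E[\psi\mid G_1,\dots,G_j]$. The best linear estimator gives $\mathcal V\ge|v|^2/(1+4n)$. For an upper bound, put $\ell=e^{u^{\mathsf T}Z-|u|^2/2}$. Jensen's inequality gives $\mathbb E_Y\ell\ge e^{-2n}$. With primes denoting an independent copy,
$$\mathcal V=\mathbb E_Z\frac{(\mathbb E_Y[\psi_0\ell])^2}{\mathbb E_Y\ell}\le e^{2n}\,\mathbb E\big[\psi_0\psi_0'e^{u^{\mathsf T}u'}\big]\le e^{2n}\big(|v|^2+Cn^2\|\psi_0\|^2\big).$$
Thus $\mathcal V=|v|^2+O(n^2\|\psi_0\|^2)$. Subtract the case $j=d$ from the case $j=r$ and average over $S$. ∎

## Appendix E: Proof of Proposition 3

Let $\gamma=\epsilon/4$, let $Y=(Y_1,Y_2)$ consist of independent uniform signs, and let $\psi=Y_1$. In each model, one node observes a sign $X'$ with conditional mean $\gamma Y_2$. The pair formed by $Y_2$ and this node's data is independent of everything else.

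If $h$ is the CDK of the other nodes, the full CDK is $h+\gamma x'y_2+\gamma x'y_2h$, and its last term is orthogonal to $\mathcal A$. In each case below $|h|\le2\gamma$ and the top mode is $\gamma x'y_2$, so (3) holds. Moreover, $(V,S)$ is independent of $Y_1$. Every estimator based on $(V,S)$ therefore has gap at least
$$\mathcal G=\mathbb E\big(\mathbb E[Y_1\mid T,S]\big)^2,$$
with equality for (8). For any function $J$ of $T$, the Cauchy–Schwarz inequality gives $\mathcal G\ge(\mathbb E[Y_1J])^2/\mathbb EJ^2$.

*Item 1.* Let $S$ be constant. Two further nodes observe signs $A$ and $B$, respectively, with joint law $\frac14(1+\gamma y_1ab)$. Since $ab\perp\mathcal A$, we have $r=1$. For $J=N^{-1}(\sum_iA_i)(\sum_jB_j)$,
$$\mathbb E[Y_1J]=\gamma,\qquad\mathbb EJ^2=1+2\gamma^2(N-1)/N\le2.$$
Hence $\mathcal G\ge\gamma^2/2$.

*Item 2.* Let $S$ be a uniform sign independent of $Y$, and put $\gamma_0=\min\{\gamma,N^{-1/2}\}$. One further node observes a pair of signs $(A,B)$ with law
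$$\tfrac14\big(1+\gamma sa+\gamma_0y_1b\,\mathbf 1\{a=s=1\}\big).$$
The second mode has $f_2^*=\sqrt2\,b\mathbf 1\{a=1\}$, $g_2^*=\sqrt2\,y_1\mathbf 1\{s=1\}$ and $\sigma_2=\gamma_0/2<\gamma$. Thus $\Gamma_{\psi,1}=\frac12\varphi(t_0)$, where $t_0=N\gamma_0^2/2\le1/2$.

Given $S=1$, the posterior mean of $Y_1$ is $\tanh\sum_i\lambda_i$, where
$$\lambda_i=B_i\mathbf 1\{A_i=1\}\operatorname{artanh}\frac{\gamma_0}{1+\gamma}.$$
Given $S=-1$ it is zero. By symmetry, $\mathcal G=\frac12\mathbb E[\tanh\sum_i\lambda_i\mid S=Y_1=1]$.

Put $v=\gamma_0^2/(2(1+\gamma))$. Given $S=Y_1=1$, the first two moments of $\lambda_i$ are $v+O(\gamma_0^4)$, and the third and fourth are $O(\gamma_0^4)$. The same holds for $\mathcal N(v,v)$. Replace the $\lambda_i$ one at a time by such Gaussian variables. Since the first four derivatives of $\tanh$ are bounded, Taylor's formula gives
$$\mathcal G=\tfrac12\varphi\big(t_0/(1+\gamma)\big)+O(N\gamma_0^4).$$
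Gaussian integration by parts gives
$$\varphi'(t)=\mathbb E\big[\big((1-\tanh^2)(1-\tanh)\big)(t+\sqrt t\,Z_1)\big],$$
which is positive and continuous on $[0,1/2]$. For small $\epsilon$, therefore,
$$\Gamma_{\psi,1}-\mathcal G\ge c\gamma N\gamma_0^2-CN\gamma_0^4\ge c'\epsilon\min\{1,N\epsilon^2\}.$$

*Item 3.* In the model of item 1, let the two further nodes also observe a common label at each time. The labels are uniform on $[0,1]$ and independent of each other and of everything else. We still have $ab\perp\mathcal A$ and $r=1$. The labels are almost surely distinct, so $T$ determines $J=\sum_iA_iB_i$. Since $\mathbb E[Y_1J]=N\gamma$ and $\mathbb EJ^2\le N+N^2\gamma^2$, we obtain $\mathcal G\ge N\gamma^2/(1+N\gamma^2)$. ∎
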